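# Lock-Free Backpropagation on Nonsmooth Networks with Bounded Delays: When Gradient Errors Are Harmless

Claude

*Autonomous unpublished manuscript*

## Abstract

In lock-free training without a private copy of the model, a thread may read one weight many times and obtain different values. With ReLU units, the resulting gradient error need not shrink with the learning rate. We determine exactly which laws of additive gradient noise make such errors harmless on all networks built from ReLU and smooth definable operations. We assume bounded delays, atomic coordinate writes, learning rates of order $t^{-\alpha}$ with $1/2<\alpha<1$, and centered i.i.d. noise with a finite fourth moment.

If the noise is unbounded in every direction, bounded runs almost surely accumulate only at Clarke critical points, even against an adaptive scheduler. For almost every linear perturbation of the loss, they converge to a local minimizer. Under every other noise law, including zero noise, two threads can converge to a non-critical point of a strongly convex quadratic computed by a ReLU network.

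Under global Lipschitz bounds and a schedule fixed in advance, we also show that a variant with momentum and weight noise reaches Goldstein stationarity at the optimal dimension-free serial rate, plus a term that depends on delay and dimension and is of lower order in the accuracy.

## 1 Introduction

Asynchronous stochastic gradient descent (SGD) lets several threads update one weight vector without locks. Its analysis began with sparse models (Niu et al., 2011). It now covers dense gradients and inconsistent reads (Lian et al., 2015; Mania et al., 2017), adaptive schedulers (Alistarh et al., 2018), and nonsmooth losses (Kungurtsev et al., 2021). In these analyses a thread first obtains one vector, possibly stale or of mixed age, and then evaluates a gradient or subgradient at it.

Sun (2016) observed that dense models can be trained differently. In his method *AsynGrad*, weights are read during the gradient computation. A recurrent weight is fetched again at every token while other threads overwrite it, so the result need not be a gradient at any point. He found errors in over 90% of the gradients of an LSTM, with no loss of accuracy. His theorem assumes strong convexity and a small error bound. It leaves open whether the errors that actually occur are harmless on neural networks.

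For a smooth network with bounded delays, the error is proportional to the learning rate. The hard case is a network with ReLU or max units. There, two nearly equal reads of one weight can produce an activation pattern that no single weight vector produces, and the error is of order one.

We give three results, all for bounded delays and atomic writes.

- **Convergence (Theorem 1).** Suppose the learning rate decays and the gradient noise is unbounded in every direction. Gaussian noise of any positive variance qualifies. Then bounded runs asymptotically follow the subgradient flow of the true objective, and generically converge to a local minimizer.
- **Necessity (Theorem 2).** Under any other noise law, this fails on some network whose objective is exactly quadratic.
- **Rate (Theorem 3).** Under global Lipschitz bounds and a fixed schedule, momentum and weight noise give the serial rate of Cutkosky et al. (2023) up to an explicit delay threshold. This is linear speedup.

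The closest work concerns serial methods. Bolte and Pauwels (2020; 2021) showed that backpropagation has artificial critical points, and that serial SGD typically avoids them because backpropagation is wrong only on a null set. That argument fails here, since a thread errs whenever its reads straddle such a set. Davis et al. (2021) and Bianchi et al. (2021) proved generic convergence to local minimizers under Clarke regularity or weak convexity. Without regularity, Li (2026) and Li and Hu (2026) showed that bounded noise can leave serial SGD at a non-minimizing *critical* point, and the latter also prove avoidance with Gaussian noise. These four papers use true subgradients. Our updates need not be close to any subgradient, and our trap is not a critical point.

## 2 *AsynGrad* on Nonsmooth Networks

### 2.1 Networks and Algorithms

Let $S$ be a finite training set and $w\in\mathbb R^d$ the weights. A **network** assigns to each $z\in S$ a finite sequence of nodes, the last of which is the loss. Each node is one of the following:

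- a read of one weight;
- an everywhere defined $C^\infty$ function of earlier nodes;
- $\operatorname{relu}$ of an earlier node.

A weight may be read at many nodes. We require the smooth functions to be definable in a common o-minimal structure, as polynomials, sigmoid, tanh and log-sum-exp are (van den Dries and Miller, 1996). This covers LSTMs, CRFs, convolutional and recurrent ReLU networks, max-pooling and Viterbi scores.

Let $f_z(w)$ be the loss when all reads come from $w$, and let $f$ be the mean of the $f_z$. We write $\partial f$ for the Clarke subdifferential and call $w$ **critical** if $0\in\partial f(w)$.

The forward pass stores the computed nodes and one bit per ReLU, equal to 1 if its input is positive. The backward pass uses these and may read the weights again. Coordinate $j$ of its output $g$ is the sum of the adjoints of all nodes that read weight $j$.

**Algorithm 1** *AsynGrad* with gradient noise of law $\nu$

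```
Each thread repeats the following job; t is its number in order of starting.
    Draw z_t uniformly from S and, independently, ξ_t from ν
    Compute g_t by backpropagation, reading weights from shared memory
    For each j, atomically add −γ_t (g_{t,j} + ξ_{t,j}) to w_j
```

With $\xi_t=0$ this is Sun's algorithm with atomic additions. We treat his read-overwrite errors only, and no write is lost.

The draws of job $t$ are independent of the history $\mathcal F_t$ before its start. A scheduler interleaves the memory operations and may use everything drawn so far. Its only restriction is a delay bound $\tau\ge1$:

$$\text{job } s \text{ finishes before job } t \text{ starts whenever } t-s>\tau. \tag{1}$$

Let $w_t$ be the memory when job $t$ starts. A run is **bounded** if the set of values ever held in memory is bounded.

For the rate we use the following variant.

**Algorithm 2** *AsynGrad* with momentum and weight noise

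```
Shared memory holds pairs (w_j, m_j), with m = 0 initially. Each job is:
    Draw z uniformly from S and u uniformly from the ball of radius δ/2
    Compute g by backpropagation, adding u_j to every value read from w_j
    For each j, atomically set (w_j, m_j) ← (w_j − γ m_j, (1−θ) m_j + θ g_j)
```

The same $u$ is used throughout a job, like the per-sequence weight noise of Graves et al. (2013). Neither algorithm copies the weights.

### 2.2 Theoretical Analysis of Convergence

We assume that $\gamma_t=\gamma_0(t+1)^{-\alpha}$ with $0<\gamma_0\le1$ and $1/2<\alpha<1$. We also assume that $\nu$ has mean zero and a finite fourth moment. The deciding condition is

$$\nu\{\xi:\langle v,\xi\rangle>B\}>0\quad\text{for every unit vector } v \text{ and every } B. \tag{2}$$

Place $w_t$ at time $\sum_{s<t}\gamma_s$ and interpolate linearly. A **limit trajectory** is a locally uniform limit on $[0,\infty)$ of this curve shifted by times tending to infinity.

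**Theorem 1 (convergence).** *Assume (2). For every network, initial point and scheduler satisfying (1), the following hold almost surely on bounded runs of Algorithm 1.*

*(a) Every limit trajectory satisfies $x'\in-\partial f(x)$ almost everywhere. The values $f(w_t)$ converge, and every limit point of $w_t$ is critical.*

*(b) Add $-\langle a,w\rangle$ to each loss, where $a$ lies outside a Lebesgue-null set depending only on the network. Then $w_t$ converges to a strong local minimizer $w^*$ of the resulting objective $f$. That is, $f(w)\ge f(w^*)+c\|w-w^*\|^2$ near $w^*$ for some $c>0$.*

Weight decay toward a random center with a density supplies the linear term in (b).

**Theorem 2 (necessity).** *Suppose (2) fails. There are a unit vector $v$, a network with objective $\frac12\|w+v\|^2$, and a fixed two-thread schedule with $\tau=1$, with the following property. Whenever $\langle v,w_0\rangle>0$, Algorithm 1 converges almost surely to a point where the gradient has norm at least $1/2$. This remains true after adding $-\langle a,w\rangle$ for any $\|a\|\le1/2$.*

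Hence each of (a) and (b) holds on all networks if and only if (2) holds.

### 2.3 Theoretical Analysis of the Convergence Rate

Theorem 1 is asymptotic. A rate needs quantitative assumptions.

Say that a collection of reads is **$\eta$-close** to $w$ if there is a vector $e$ with $\|e\|\le\eta$ such that each value read for weight $j$ is within $e_j$ of $w_j$. We assume that $f$ is bounded below and that, for all samples and all values read:

- **(A1)** $\|g\|\le G$.
- **(A2)** If the forward reads are $\eta$-close to $w$, the computed loss is within $G_1\eta$ of $f_z(w)$.
- **(A3)** If all reads are $\eta$-close to $w$, then $\|g-g^\circ\|\le G_2\eta$. Here $g^\circ$ is the output when the backward pass reuses the forward reads.

Every network has such constants on bounded sets, and we assume them globally. They do not make the gradient error small.

We also fix the schedule in advance. The time intervals of the passes and the times of the writes are deterministic. Read times within a pass may depend only on the job's sample.

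A point $w$ is **$(\delta,\epsilon)$-stationary** if the convex hull of $\bigcup_{\|y-w\|\le\delta}\partial f(y)$ contains a vector of norm at most $\epsilon$. Put

$$\Delta=f(w_0)-\inf f+G\delta,\qquad L=\frac{2\sqrt d\,(G+G_1)}{\delta}+G_2 .$$

**Theorem 3 (convergence rate).** *Assume (1), (A1)–(A3) and a fixed schedule. Let $\delta>0$ and $0<\epsilon\le G$. There are $\gamma$, $\theta$ and*

$$T=O\!\left(\frac{\Delta G^2}{\delta\epsilon^3}+\frac{\tau L\Delta}{\epsilon^2}\right) \tag{3}$$

*such that, in a run of $T$ jobs of Algorithm 2, the weights at a randomly chosen time are $(\delta,\epsilon)$-stationary with probability at least $0.9$. The implied constant is absolute.*

The first term is the serial rate of Cutkosky et al. (2023), which they show to be optimal among dimension-free rates. It dominates when $\tau\le G^2/(\delta\epsilon L)$. For $k$ threads of comparable speed we have $\tau=O(k)$, so in this range the speedup over the serial bound is linear.

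Theorem 2 is proved in Section 3, and Theorems 1 and 3 in Section 4.

## 3 A Network on Which *AsynGrad* Fails

Suppose $\langle v,\xi\rangle\le B$ almost surely, with $\|v\|=1$ and $B\ge0$. Put $b=B+2$. The network has one sample and reads the weights twice, obtaining $y$ and then $y'$. Its loss is

$$\tfrac12\|y'+v\|^2-\langle a,y'\rangle-4b\operatorname{relu}\big(\operatorname{relu}\langle v,y\rangle-\operatorname{relu}\langle v,y'\rangle\big).$$

Backpropagation returns

$$g=y'+v-a-4b\,v\,\mathbf 1\big[\langle v,y\rangle>0\ge\langle v,y'\rangle\big].$$

When $y=y'$, the ReLU term vanishes and $g$ is the exact gradient of the quadratic. Serial SGD therefore converges to the minimizer.

Now let two threads alternate. Job $t\ge1$ reads $y=w^{(t-1)}$, and the other thread then writes $w^{(t)}$. Job $t$ reads $y'=w^{(t)}$, completes its passes, and writes $w^{(t+1)}$. Job 0 reads $w^{(0)}=w_0$ twice.

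Put $c_t=\langle v,w^{(t)}\rangle$, $c_{-1}=c_0>0$, $\zeta_t=\langle v,\xi_t\rangle$ and $\beta=1-\langle a,v\rangle\in[\frac12,\frac32]$. Then $\beta+\zeta_t\le b$, and

$$c_{t+1}=(1-\gamma_t)c_t-\gamma_t(\beta+\zeta_t)+4b\gamma_t\mathbf 1[c_{t-1}>0\ge c_t].$$

If $c_{t-1}>0\ge c_t$, then $c_t\ge-b\gamma_{t-1}\ge-2b\gamma_t$, and so $c_{t+1}\ge b\gamma_t>0$. By induction, nonpositive values are isolated and are at least $-2b\gamma_t$.

When $c_t>0$, we have $c_{t+1}\le c_t-\gamma_t(\frac12+\zeta_t)$. Almost surely $\sum\gamma_t\zeta_t$ converges, while $\sum\gamma_t=\infty$. Hence nonpositive values recur forever. After one at time $s$ we have $c_{s+1}\le\gamma_s(4b+|\zeta_s|)=o(1)$, and the sequence rises by only $o(1)$ before the next. Thus $c_t\to0$.

Orthogonally to $v$, the recursion is ordinary SGD on a quadratic. So the weights converge to $a-\langle a,v\rangle v$, where the gradient is $\beta v$. This proves Theorem 2. □

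## 4 Proof

We first derive a recursion and its scaling limits. We then show that descent can stall only at a bounded number of loss levels, and that the noise crosses each of them. Virtual iterates follow Mania et al. (2017). The use of limit trajectories and of smooth selections follows Davis et al. (2020) and Bolte and Pauwels (2020).

### 4.1 Recursion Formula

It suffices to fix $R$ and treat runs whose memory values all lie in $[-R,R]$. Let $G\ge1$ bound $\|g\|$ for all reads in $[-R-2,R+2]$. Replace $g_t$ by zero whenever its norm exceeds $G$. This does not alter the runs in question. All centers $x^*$ below lie in $[-R,R]^d$, and $C$ denotes constants that may change from line to line.

A **pattern** $\sigma$ for $z$ assigns a bit to each ReLU. Replacing each ReLU by multiplication with its bit gives a smooth function $f_{z,\sigma}$. Take $G$ large enough that all $f_z$ and $f_{z,\sigma}$ are $G$-Lipschitz on $[-R-2,R+2]^d$. In estimates outside this cube, $f$ means a $G$-Lipschitz extension.

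A **full pattern** is a family $\sigma=(\sigma_z)_{z\in S}$, and $f_\sigma$ is the mean of the $f_{z,\sigma_z}$. Define

$$A_\eta(x)=\{\sigma:\ |f_z(x)-f_{z,\sigma_z}(x)|\le\eta\text{ for all } z\},\qquad A(x)=A_0(x).$$

These sets are nonempty, and $A_\eta(x)\subseteq A(x^*)$ for $x$ near $x^*$ and small $\eta$.

**Lemma 1.** *Suppose $x$ and all reads lie in the cube, and each read of weight $j$ is within $\eta$ of $x_j$. If $\sigma$ is the stored pattern, then*

$$|f_z(x)-f_{z,\sigma}(x)|\le C\eta,\qquad\|g-\nabla f_{z,\sigma}(x)\|\le C\eta .$$

*Proof.* The network and its version with bits frozen at $\sigma$ are locally Lipschitz in the reads, and they agree at the values actually read. This gives the first bound. For fixed $\sigma$, the output $g$ is smooth in the reads and equals $\nabla f_{z,\sigma}(x)$ when they all come from $x$. This gives the second. □

Define

$$x_t=w_0-\sum_{s<t}\gamma_s\xi_s-\sum_{s<t-\tau}\gamma_sg_s,\qquad \eta_t=\sum_{|s-t|\le\tau}\gamma_s(G+\|\xi_s\|).$$

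By (1), $x_t$ is $\mathcal F_t$-measurable, and each memory coordinate stays within $\eta_t$ of the corresponding coordinate of $x_t$ during job $t$. Almost surely $\sum\eta_t^2<\infty$, so we may study $x_t$ in place of $w_t$. For $t\ge\tau$,

$$x_{t+1}=x_t-\gamma_t\xi_t-\gamma_{t-\tau}g_{t-\tau}. \tag{4}$$

**Lemma 2.** *Take stretches of jobs $[a_n,b_n)$, possibly from different runs, on which $x_t\in[-R-1,R+1]^d$. Put $r_n=\sum_{a_n\le t<b_n}\gamma_t$. Suppose that $a_n\to\infty$, $x_{a_n}\to x^*$, $r_n\to r\in[0,\infty)$ and $\gamma_{a_n}=o(r_n)$. Suppose also that the partial sums of $\gamma_t\xi_t$ and of $\gamma_t(\mathbf 1[z_t=z]-1/|S|)$ on each stretch are uniformly $o(r_n)$.*

*Give job $t$ a subinterval of $[0,1]$ of length $\gamma_t/r_n$, in order, and let $x^n(u)=x_t$ on it. Along a subsequence,*

$$\frac{x^n-x_{a_n}}{r_n}\to X,\qquad\frac{f(x^n)-f(x_{a_n})}{r_n}\to\Phi$$

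*uniformly, with $X$ being $G$-Lipschitz and $\Phi$ Lipschitz. Put $y=x^*+rX$. For almost every $u$ there is a distribution $\lambda_u$ on full patterns with*

$$X'(u)=-\sum_\sigma\lambda_u(\sigma)\nabla f_\sigma(y(u)).$$

*Each $\sigma$ in its support satisfies $\Phi'(u)=\langle\nabla f_\sigma(y(u)),X'(u)\rangle$ and $(f_z-f_{z,\sigma_z})(x^n(u))=o(r_n)$ for all $z$.*

*Proof.* By (4), $\|x^n(u)-x^n(u')\|\le r_n(G|u-u'|+o(1))$. The Arzelà–Ascoli theorem gives $X$ and $\Phi$. It also lets us assume that each $(f_z-f_{z,\sigma})(x^n)/r_n$ converges uniformly to a Lipschitz function $E_{z,\sigma}$ or to $\pm\infty$.

Consider the indicator that the job at $u$ has sample $z$ and pattern $\sigma$. Pass to a weak-* limit in $L^\infty[0,1]$ and call it $\lambda_{z,u}(\sigma)/|S|$. The hypothesis on sample frequencies gives $\sum_\sigma\lambda_{z,u}(\sigma)=1$. Let $\lambda_u$ be the product of these distributions.

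Except for the first and last $\tau$ jobs, $\eta_t=o(r_n)$ uniformly. The second bound of Lemma 1 and (4) then give the formula for $X'$. The first bound gives $E_{z,\sigma}(u)=0$ for almost every $u$ with $\lambda_{z,u}(\sigma)>0$.

If all the $E_{z,\sigma_z}$ are finite, then

$$\Phi(u)=\int_0^u\langle\nabla f_\sigma(y),X'\rangle+\frac1{|S|}\sum_z\big(E_{z,\sigma_z}(u)-E_{z,\sigma_z}(0)\big).$$

A Lipschitz function has derivative zero almost everywhere on its zero set. Differentiating gives the formula for $\Phi'$. □

Almost surely, $\sum\gamma_t\xi_t$ and $\sum\gamma_t(\mathbf 1[z_t=z]-1/|S|)$ converge, so Lemma 2 applies with every $r>0$. Thus every sequence of shifts tending to infinity has a subsequence converging to a limit trajectory $x$. At almost every time, $p=-x'$ has norm at most $G$ and is a convex combination of the $\nabla f_\sigma(x)$ with $\sigma\in A(x)$.

Apply the fact about zero sets to $(f-f_\sigma)\circ x$. At almost every time, $(f\circ x)'=-\langle\nabla f_\sigma(x),p\rangle$ for *every* $\sigma\in A(x)$. Averaging gives

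$$(f\circ x)'=-\|p\|^2,\qquad\langle\nabla f_\sigma(x)-p,\,p\rangle=0\quad\text{for all }\sigma\in A(x). \tag{5}$$

This does not yet give $p\in\partial f(x)$. Indeed, (5) also holds at the trap of Section 3.

### 4.2 Bounds

Call $(x^*,p)$ **admissible** if it satisfies the second relation in (5). Fix such a pair, and put

$$h=f-\langle p,\cdot\rangle,\qquad e_\sigma=\nabla f_\sigma(x^*)-p.$$

Call $\Theta\subseteq A(x^*)$ **balanced** if $0\in\operatorname{conv}\{e_\sigma:\sigma\in\Theta\}$.

**Lemma 3.** *There are $N$ and $\kappa$ with the following property. If $t$ is large, $x_t$ is near $x^*$, and $A_{\kappa\gamma_t}(x_t)$ is not balanced, then*

$$\mathbb E[h(x_{t+N})-h(x_t)\mid\mathcal F_t]\le-2\gamma_t .$$

*Proof.* Choose $\mu>0$ such that the convex hull of the $e_\sigma$ over each nonempty unbalanced set has squared distance at least $\mu$ from zero. Put $\kappa=3G^2N$. Call the block $[t,t+N)$ *calm* if all its partial sums of $\xi_s$ and of $\mathbf 1[z_s=z]-1/|S|$ have norm at most $N^{2/3}$.

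We claim that for each large $N$, once $t$ is large enough and $x_t$ is close enough to $x^*$, a calm block with $A_{\kappa\gamma_t}(x_t)$ unbalanced decreases $h$ by at least $\mu N\gamma_t/2$.

Otherwise there are counterexamples with $N_n\to\infty$, $t_n\ge N_n^2$ and $x_{t_n}\to x^*$, all having the same unbalanced set $\Theta$. Here $r_n\sim N_n\gamma_{t_n}\to0$. Summation by parts verifies the remaining hypotheses of Lemma 2.

A pattern in the support of $\lambda_u$ has gaps $f_z-f_{z,\sigma_z}$ of size $o(r_n)$ at $x^n(u)$. The gaps at $x_{t_n}$ are therefore at most $(2G^2+o(1))r_n$, so the pattern lies in $\Theta$. Put $\bar e=\sum_\sigma\lambda_u(\sigma)e_\sigma$. Then $X'=-p-\bar e$, and admissibility gives

$$\Phi'-\langle p,X'\rangle=\langle\bar e,X'\rangle=-\|\bar e\|^2\le-\mu .$$

Integrating contradicts the choice of the counterexamples.

By Kolmogorov's inequality, a block is calm with probability tending to one as $N\to\infty$. The increment of $h$ has conditional $L^2$ norm $O(N\gamma_t)$. For large $N$, its conditional mean is thus at most $-\mu N\gamma_t/4\le-2\gamma_t$. □

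Call time $t$ **stalled** if $A_{\kappa\gamma_t}(x_t)$ is balanced, and **free** otherwise. The next lemma limits the number of stalls in an abstract setting.

**Lemma 4.** *Given $V\ge1$, $\Lambda$, $I$, and functions $j(K)\in\{1,2,\dots\}$ and $q(K)>0$, there are $K^*$ and $C^*$ with the following property. Let $H_0,\dots,H_n$ be adapted, with increments of conditional second moment at most $V$. Let $J_1,\dots,J_I$ be closed intervals of length at most $\Lambda$, known at time $0$. Suppose each time $i<n$ is declared, in an adapted way, to be of one of two kinds.*

- *Free: the next increment has conditional mean at most $-1$.*
- *Stalled: $H_i$ lies in one of the intervals. Moreover, for each positive integer $K\le K^*$ with $i+j(K)\le n$, we have $H_{i+j(K)}\le H_i-K$ with conditional probability at least $q(K)$.*

*Then $\mathbb E[H_n-H_0]\le C^*-n$.*

*Proof.* Order the intervals by their left endpoints, and assign each stall to the first interval containing it. We construct $C_l$ bounding the conditional expected number of stalls assigned to $J_1,\dots,J_l$ from any stopping time onward. Start with $C_0=0$, and put

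$$K_l=\big\lceil\Lambda+3V+4(1+\sqrt V)C_{l-1}\big\rceil+1 .$$

At a stall assigned to $J_l$, begin a trial of $j(K_l)$ steps, unless one is in progress. A trial that overruns time $n$ is the last. Any other trial lowers $H$ by at least $K_l$ with conditional probability at least $q(K_l)$.

In the $u$ steps after the trial, $H$ rises by at most

$$Z_u-u+(1+\sqrt V)\cdot(\text{number of stalls in these steps}),$$

where $Z$ is a martingale with $Z_0=0$ and $\langle Z\rangle_u\le Vu$. The inequality of Dubins and Savage (1965) states that $\mathbb P(\exists u:Z_u\ge a+b\langle Z\rangle_u)\le1/(1+ab)$ for $a,b>0$. So $\sup_u(Z_u-u)\le3V$ with probability at least $3/4$. By Markov's inequality, with probability at least $3/4$ there are at most $4C_{l-1}$ later stalls assigned to lower intervals.

If the trial succeeds and both events occur, $H$ never returns to the left endpoint of $J_l$. Indeed, all stalls before a first return would belong to lower intervals, and the rise would be less than $K_l-\Lambda$.

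Each trial is therefore the last with conditional probability at least $q(K_l)/2$, and we can take $C_l=C_{l-1}+2j(K_l)/q(K_l)$. Summing conditional means proves the lemma with $K^*=K_I$ and $C^*=(1+\sqrt V)C_I$. □

**Lemma 5.** *Assume (2), and let $(x^*,p)$ be admissible. Suppose there are a unit vector $v$ and $c>0$ such that*

$$h(x+rv)\le h(x)-cr+C\eta \tag{6}$$

*for all $x$ near $x^*$ and all small $r,\eta>0$ with $A_\eta(x)$ balanced. Then there are $\rho,\varepsilon>0$ such that, almost surely, every limit trajectory satisfies $(h\circ x)'\le-\varepsilon$ at almost every time with $\|x-x^*\|<\rho$.*

*Proof.* Condition on $\mathcal F_t$, with $t$ large and $\|x_t-x^*\|<\rho$. Put $H_i=h(x_{t+iN})/\gamma_t$ for $i\le n$, and let $\ell=nN$. After the first block containing a noise vector of norm above a level $B'$, modify $H$ to decrease by one per step, with all times free. We choose $n$ first, then $B'$, then $\rho$ and the threshold for $t$.

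Until such a noise vector occurs, the iterates stay within $\ell(2G+B')\gamma_t$ of $x_t$. By (4), the increments of $H$ satisfy a bound $V$ independent of $n$ and $B'$. Lemma 3 gives the condition at free times. It remains to check the two conditions at stalled times.

*Intervals.* Fix a balanced $\Theta$. Take $x,x'$ in the ball just described, with $\Theta\subseteq A_{\kappa\gamma_t}(x)\cap A_{\kappa\gamma_t}(x')$. For every $\sigma\in\Theta$, smoothness of $f_\sigma$ gives

$$|h(x)-h(x')-\langle e_\sigma,x-x'\rangle|\le2\kappa\gamma_t+C\rho\|x-x'\|\le(2\kappa+1)\gamma_t,$$

provided $\rho$ is small. Average this with weights that make the $e_\sigma$ sum to zero. The linear terms cancel, leaving $|h(x)-h(x')|\le(2\kappa+1)\gamma_t$. So all stalled values of $H$ lie in intervals of length $\Lambda=2\kappa+1$, one for each balanced set, determined by $x_t$.

*Drops.* Put $K_0=(1+\operatorname{Lip}(h)(G+3))/c$. By (2), the convex hull of the support of $\nu$ is $\mathbb R^d$. Hence there is a finite list of support points whose mean is within one of $-K_0v$. Repeating the list, we may take its length $b$ to be a multiple of $N$. We require $B'$ to exceed the norms of its entries by at least one.

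From a stalled time $s$, the next $lb$ noise vectors follow $l$ copies of the list to within distance one with probability at least $q_0^l$, for some $q_0>0$. On this event, for bounded $l$ and large $t$,

$$\|x_{s+lb}-x_s-lb\gamma_tK_0v\|\le lb\gamma_t(G+3).$$

By (6), $H$ falls by at least $lb-C\kappa$. Taking $l=K+\lceil C\kappa\rceil$ defines $j(K)$ and $q(K)$ independently of $n$, $B'$ and $\rho$.

Now take $n=\lceil C^*\rceil+2$ in Lemma 4. The modified and unmodified values of $H_n-H_0$ have second moments bounded independently of $B'$. They differ with probability at most $\ell\,\nu\{\|\xi\|>B'\}$. For large $B'$ their means differ by at most one, so

$$\mathbb E[h(x_{t+\ell})-h(x_t)\mid\mathcal F_t]\le-\gamma_t .$$

Along multiples $t$ of $\ell$, these increments minus their conditional means have variances $O(\gamma_t^2)$, so their sum converges almost surely. Summing over a stretch inside the ball and passing to the limit proves the lemma with $\varepsilon=1/\ell$. □

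### 4.3 Critical Points: Theorem 1(a)

Let $\mathcal Z$ be the set of admissible pairs with $p\notin\partial f(x^*)$. For such a pair, separation and upper semicontinuity give a unit vector $v$ and $c>0$ with $\langle e,v\rangle\le-c$ for all $e\in\partial h(x)$ and all $x$ near $x^*$. By the mean value theorem, (6) holds.

Lemma 5 then gives $\rho$ and $\varepsilon$. Attach to the pair the open set

$$\{(x,p'):\|x-x^*\|<\rho,\ \|p'-p\|<\varepsilon/G\}.$$

Countably many of these sets cover $\mathcal Z$. Almost surely, the conclusion of Lemma 5 holds for all of them.

Consider a limit trajectory at a time when (5) and these countably many conclusions hold, and put $p'=-x'$. If $p'\notin\partial f(x)$, then $(x,p')$ lies in one of the sets. For the corresponding $h$,

$$(h\circ x)'=\langle p-p',p'\rangle>-\varepsilon,$$

which contradicts Lemma 5. Hence $x'\in-\partial f(x)$ almost everywhere. Together with (5), this shows that $f$ is nonincreasing along limit trajectories, and is constant on an interval only if the trajectory rests at a critical point.

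A definable locally Lipschitz function has finitely many critical values (Bolte et al., 2007). Suppose $f(x_t)$ does not converge. Choose $y_1<y_2$ strictly between its lower and upper limits, with $y_1$ not a critical value. Shift to the last visits below $y_1$ before successive upcrossings to $y_2$. Each upcrossing takes time at least $(y_2-y_1)/G^2-o(1)$. We obtain a limit trajectory that starts at value $y_1$ and stays at or above it for a positive time. Then $y_1$ is a critical value, a contradiction.

So $f(x_t)$ converges, and $f$ is constant along every limit trajectory. Every limit point starts such a trajectory and is therefore critical. □

### 4.4 Local Minimizers: Theorem 1(b)

We use the standard fact that the Clarke subdifferential of a continuous selection of finitely many smooth functions lies in the convex hull of the active gradients (Scholtes, 2012).

**Generic structure.** By cell decomposition (van den Dries and Miller, 1996), $\mathbb R^d$ is a finite disjoint union of $C^5$ submanifolds on each of which $A(x)$ is constant. The linear term does not change $A(x)$. On a cell $\mathcal M$ of codimension $d'$, we have $f=f_\sigma$ for each $\sigma\in A(x)$. For almost every $a$, the following hold on every cell:

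1. All critical points of $(f-\langle a,\cdot\rangle)|_{\mathcal M}$ are nondegenerate. This follows from Sard's theorem.
2. At no $x\in\mathcal M$ is $a$ a convex combination of $d'$ or fewer gradients $\nabla f_\sigma(x)$ with $\sigma\in A(x)$. Indeed, such combinations form finitely many smooth images of sets of dimension at most $d-1$.

Fix such an $a$ and absorb it into $f$. Each critical point of $f$ is critical on its cell, so by property 1 there are countably many. The limit set of $x_t$ is connected, so by part (a) it is a single critical point. It suffices to show that a given critical point $x^*$ is either a strong local minimizer or the limit with probability zero.

Let $\mathcal M$ be its cell and $\mathcal N$ the normal space at $x^*$. Let $\pi$ be the local nearest-point projection onto $\mathcal M$, and put $D(x)=\|x-\pi(x)\|$. Take the admissible pair $(x^*,0)$, so that $h=f$ and each $e_\sigma$ lies in $\mathcal N$.

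By Carathéodory's theorem and property 2, the differences $e_\sigma-e_{\sigma'}$ within any balanced set span $\mathcal N$. As $x\to x^*$, the direction of $x-\pi(x)$ approaches $\mathcal N$, and for $\sigma,\sigma'\in A(x^*)$,

$$(f_\sigma-f_{\sigma'})(x)=\langle e_\sigma-e_{\sigma'},x-\pi(x)\rangle+o(D(x)).$$

Consequently, near $x^*$,

$$A_\eta(x)\text{ balanced}\ \Longrightarrow\ D(x)\le C\eta. \tag{7}$$

Let $v$ be a unit vector, $y\in\mathcal M$, $\|y-x^*\|<\rho$ and $0<r<\rho$, with $\rho$ small. The quotient $(f(y+rv)-f(y))/r$ is continuous on this connected set of pairs $(y,r)$. It is always within $O(\rho)$ of one of the finitely many numbers $\langle e_\sigma,v\rangle$, so its oscillation is $O(\rho)$. Hence the directional derivative $\varphi(v)=f'(x^*;v)$ exists and is a continuous selection of these linear functions. Uniformly in $v$,

$$f(y+rv)-f(y)=r\big(\varphi(v)+O(\rho)\big). \tag{8}$$

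**Case 1: $\varphi(v)<0$ for some $v$.** Then (7) and (8), with $y=\pi(x)$, give (6). Lemma 5 rules out the constant trajectory at $x^*$, so convergence to $x^*$ has probability zero.

**Case 2: $\varphi\ge0$.** Suppose $v\in\mathcal N$ and $\varphi(v)=0$. Then $v$ minimizes $\varphi$, so $\{\sigma\in A(x^*):\langle e_\sigma,v\rangle=0\}$ is balanced. Its vectors span $\mathcal N$, so $v=0$. By (8), near $x^*$,

$$cD\le\psi\le GD,\qquad\text{where }\psi=f-f\circ\pi\text{ and }c>0.$$

If $\mathcal M$ is a point, or the Hessian of $f|_{\mathcal M}$ at $x^*$ is positive definite, then $x^*$ is a strong local minimizer. Otherwise the Hessian has a negative eigenvalue. We treat this by projecting the iterates onto $\mathcal M$, as Davis et al. (2021) and Bianchi et al. (2021) do.

**Distance to the cell.** Extend $\psi$ to a nonnegative Lipschitz function, and write $\psi_t=\psi(x_t)$. Let $t$ be large and $x_t$ near $x^*$.

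At a free time, Lemma 3 and $\nabla(f\circ\pi)(x^*)=0$ give $\mathbb E[\psi_{t+N}-\psi_t\mid\mathcal F_t]\le-\gamma_t$. At a stalled time, (7) gives $\psi_t\le C\gamma_t$. The increment has conditional $L^3$ norm $O(\gamma_t)$. Expanding the cube gives, in both cases,

$$\mathbb E[\psi_{t+N}^3\mid\mathcal F_t]\le\psi_t^3-2\gamma_t\psi_t^2+C\gamma_t^3 .$$

Since $\alpha<1$, we have $1/\gamma_{t+N}-1/\gamma_t\to0$. Therefore

$$\mathbb E\!\left[\frac{\psi_{t+N}^3}{\gamma_{t+N}}\,\Big|\,\mathcal F_t\right]\le\frac{\psi_t^3}{\gamma_t}-\psi_t^2+C\gamma_t^2 .$$

Sum this in steps of $N$, from each large starting time until the first exit from the neighborhood. It follows that $\sum_tD(x_t)^2<\infty$ almost surely on $\Gamma=\{x_t\to x^*\}$.

**Motion along the cell.** Put $y_t=\pi(x_t)$, $\tilde f_z=f_z\circ\pi$ and $\tilde f=f\circ\pi$. These functions are $C^4$ near $x^*$. Let $P_t$ be the tangent projector at $y_t$. Away from $x^*$, use any bounded measurable extensions of $\pi$, of the projector, and of the gradients $\nabla\tilde f_z$, with $\nabla\tilde f$ their mean.

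On $\Gamma$, Lemma 1 shows that the pattern $\sigma$ of each late job $t$ satisfies $f_{z_t,\sigma}=f_{z_t}$ at $x^*$, and hence on $\mathcal M$. Thus

$$P_tg_t=\nabla\tilde f_{z_t}(y_t)+O(D(x_t)+\eta_t).$$

The derivative of $\pi$ at $x_t$ is $P_t+O(D(x_t))$. Define the adapted sequence

$$Y_t=y_t-\sum_{t-\tau\le s<t}\gamma_s\nabla\tilde f_{z_s}(y_s).$$

Expanding $\pi$ in (4) gives

$$Y_{t+1}=Y_t+\gamma_t\big(-\nabla\tilde f(Y_t)+\omega_t+r_t\big),\qquad\omega_t=\nabla\tilde f(y_t)-\nabla\tilde f_{z_t}(y_t)-P_t\xi_t .$$

On $\Gamma$, for large $t$,

$$\|r_t\|\le C\big(D(x_t)(1+\|\xi_t\|)+\gamma_t(1+\|\xi_t\|^2)+D(x_{t-\tau})+\eta_{t-\tau}+\|x_t-x_{t-\tau}\|\big).$$

Each term is almost surely square-summable on $\Gamma$. For the first, this holds because the conditional means of its squares are summable.

We now use Theorem 2.2.4 of Raimond and Tarrès (2023), whose extra summability condition follows from fourth moments by Cauchy–Schwarz. For an adapted recursion of the displayed form with $\sum\gamma_t^2<\infty$, it gives $\mathbb P(\Gamma\cap\{Y_t\to x^*\})=0$ under these conditions:

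- The drift is $C^2$ near its zero $x^*$, and its Jacobian there has an eigenvalue with positive real part.
- The $\omega_t$ are martingale differences with bounded conditional fourth moments.
- On $\Gamma$, $\sum\|r_t\|^2<\infty$, and the conditional second moment of the unstable component of $\omega_t$ has a positive lower limit.

Only the last moment bound remains to be checked. The unstable space of $-\nabla^2\tilde f(x^*)$ is tangent to $\mathcal M$. The noise $\xi_t$ is independent of $z_t$, and its covariance is nonsingular by (2). So the bound holds. Since $Y_t\to x^*$ on $\Gamma$, we get $\mathbb P(\Gamma)=0$. □

### 4.5 Convergence Rate: Theorem 3

Here $G$ is the constant of (A1). Renumber the $T$ jobs in the order in which their forward passes end. Each index moves by at most $\tau$, so (1) holds with $3\tau$, which we rename $\tau$. Let $\mathcal F_t$ be generated by $(z_s,u_s)$ for $s<t$. The memory up to the end of forward pass $t$ is $\mathcal F_t$-measurable.

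For a small absolute constant $c$, choose

$$W=\Big\lceil\max\Big\{\frac{G^2}{c^2\epsilon^2},\frac{\tau G}{c\epsilon}\Big\}\Big\rceil,\quad\theta=\frac1W,\quad\gamma=\min\Big\{\frac1{36\tau L},\frac\delta{W\epsilon}\Big\},\quad T=\Big\lceil\frac\Delta{\gamma c^2\epsilon^2}\Big\rceil .$$

Then $T\ge2W$. Since $L\ge G/\delta$, the bound (3) holds.

Let $m_t$ collect the momentum values that job $t$ finds at its writes, and redefine

$$x_t=w_0-\gamma\sum_{s<t}m_s,\qquad\eta_t=\gamma\sum_{|s-t|\le\tau}\|m_s\|.$$

All weight values in memory during job $t$ are $\eta_t$-close to $x_t$. For a random sequence $a_t$, write $[a]^2=T^{-1}\sum_{t<T}\mathbb E\|a_t\|^2$, and put $M=[m]$. Then $[\eta]\le3\gamma\tau M$, so $L[\eta]\le M/12$.

**Bias.** Let $u$ be uniform in the ball of radius $\delta/2$. For locally Lipschitz $\Psi$, the divergence theorem gives $\mathbb E\nabla\Psi(u)=(2d/\delta)\,\mathbb E[\Psi(\delta\omega/2)\,\omega]$, with $\omega$ uniform on the unit sphere. Since $\mathbb E|\omega_1|\le d^{-1/2}$,

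$$\|\mathbb E\nabla\Psi(u)\|\le\frac{2\sqrt d}\delta\sup|\Psi|. \tag{9}$$

This is the usual estimate for randomized smoothing (Duchi et al., 2012; Lin et al., 2022).

Fix a sample $z$ and the memory values that forward pass $t$ would read for it. Let $F(u)$ be the computed loss. On the set of $u$ giving any one pattern, $F$ agrees with a smooth function whose gradient is $g^\circ$. Hence $g^\circ=\nabla F(u)$ for almost every $u$. The same argument with consistent reads, together with (A1), shows that $f$ is $G$-Lipschitz.

By (A2), $|F(u)-f_z(x_t+u)|\le G_1\eta_t$ for all $u$. So $g^\circ$, however large its error, is the exact gradient of a function uniformly close to the right one.

Put $\bar f(w)=\mathbb Ef(w+u)$. Applying (9) to $f(w+u)-f(w'+u)$ shows that $\nabla\bar f$ is $L$-Lipschitz. Put $\bar g_t=\mathbb E[g_t^\circ\mid\mathcal F_t]$ and $\zeta_t=g_t^\circ-\bar g_t$. Applying (9) to $F(u)-f_z(x_t+u)$, and then using (A3), gives on every run

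$$\|\bar g_t-\nabla\bar f(x_t)\|\le L\eta_t,\qquad g_t=\nabla\bar f(x_t)+b_t+\zeta_t,\qquad\|b_t\|\le L\eta_t . \tag{10}$$

The $\zeta_t$ are martingale differences with $\|\zeta_t\|\le2G$ and $\mathbb E\|\zeta_t\|^2\le G^2$.

**Correlation.** Since the schedule is fixed, $m_t=\sum_sC_{ts}g_s$ for deterministic diagonal matrices with entries in $[0,\theta]$. They vanish for $s=t$ and for $s>t+\tau$.

For $s<t-\tau$, the vector $g_s$ is $\mathcal F_t$-measurable and contributes nothing to $\mathbb E\langle m_t,\zeta_t\rangle$. For $0<|s-t|\le\tau$, both $C_{ts}\zeta_s$ and $C_{ts}\bar g_t$ are orthogonal to $\zeta_t$ in expectation. Also, (10) gives $\|g_s-\zeta_s-\bar g_t\|\le L(\eta_s+2\eta_t)$. Hence

$$\frac1T\sum_t\mathbb E\langle m_t,\zeta_t\rangle\le12\theta\tau GL[\eta]\le\theta\tau GM\le\frac{M^2}4+\theta^2\tau^2G^2 . \tag{11}$$

**Energy.** The changes in each squared momentum coordinate telescope along its writes. So $\sum_t(\|(1-\theta)m_t+\theta g_t\|^2-\|m_t\|^2)\ge0$. Since $\theta\le1/2$, this gives

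$$M^2-\theta G^2\le\frac1T\sum_t\mathbb E\langle m_t,g_t\rangle .$$

Smoothness of $\bar f$ along $x_{t+1}=x_t-\gamma m_t$ gives

$$\frac1T\sum_t\mathbb E\langle m_t,\nabla\bar f(x_t)\rangle\le\frac\Delta{\gamma T}+\frac{L\gamma}2M^2 .$$

The terms $b_t$ contribute at most $ML[\eta]\le M^2/12$. Combining these bounds with (10) and (11),

$$M^2\le2\Big(\frac\Delta{\gamma T}+\theta G^2+\theta^2\tau^2G^2\Big)\le6c^2\epsilon^2 .$$

**Stationarity.** Put $\mu_t=\theta\sum_{s<t}(g_s-m_s)$. By (1),

$$\|\mu_t-m_t\|\le\theta\sum_{|s-t|\le\tau}(G+\|m_s\|),$$

so $[\mu]=O(c\epsilon)$. Choose $t$ uniformly from $\{0,\dots,T-W-1\}$, independently of the run. Let $\bar w$ be the weights when forward pass $t$ ends. By (10),

$$\frac1W\sum_{s=t}^{t+W-1}\nabla\bar f(x_s)=\mu_{t+W}-\mu_t+\frac1W\sum_{s=t}^{t+W-1}(m_s-b_s-\zeta_s). \tag{12}$$

The right side has expected norm $O(c\epsilon)+G/\sqrt W=O(c\epsilon)$. Every $x_s$ in this window is within $\eta_t+\gamma\sum_{s=t}^{t+W-1}\|m_s\|$ of $\bar w$, and this radius has expectation $O(\gamma WM)=O(c\delta)$.

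For small $c$, Markov's inequality shows that with probability at least $0.9$ the norm is at most $\epsilon$ and the radius is at most $\delta/2$. The left side of (12) is then an average of gradients of $f$ at points within $\delta$ of $\bar w$. Hence $\bar w$ is $(\delta,\epsilon)$-stationary. □

## 5 Conclusions

On nonsmooth networks, overwritten reads can hold *AsynGrad* at a non-critical point even when the objective is quadratic. Under the assumptions of Section 2.2, additive noise prevents this on all networks exactly when it is unbounded in every direction. Bounded runs then follow the true subgradient flow and generically converge to local minimizers. Under global Lipschitz bounds and a fixed schedule, momentum and weight noise give linear speedup over the optimal dimension-free serial rate, up to an explicit delay threshold.

The counterexample is a constructed network, and we do not show that such traps occur in practical training. Lost writes and unbounded delays are not covered, and we do not know whether the second term of (3) is sharp for Algorithm 2.
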